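# Sharp Limits of Statistical Inference for Zeroth-order Stochastic Gradient Algorithms with a Fixed Smoothing Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order algorithms probe a stochastic objective at Gaussian perturbations of scale $\nu$, and in practice $\nu$ stays away from zero. Jin, Xiao and Balasubramanian showed that the Polyak–Ruppert average is then asymptotically normal around the minimizer of a smoothed objective, so the resulting confidence sets are biased. We determine how large this bias can be and whether any algorithm can avoid it. In dimension $d$ and for condition number $\kappa$, the worst-case bias is $\nu\sqrt d\,(\kappa-1)/(2\sqrt\kappa)$, up to a relative error $1/d$. As $d\to\infty$, no algorithm that evaluates the objective at subexponentially many perturbed points yields a valid confidence ball of smaller radius, even with exact gradients. Gaussian smoothing is therefore minimax optimal for confidence balls, including the constant. For confidence intervals it is suboptimal by exactly $\sqrt2$. We also find the exact limits under exponential budgets, and show that an extra unperturbed evaluation per sample leaves the optimal radius unchanged until the sample size reaches order $d^2$.

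## 1. Introduction

We ask how accurately the solution of
$$x^*=\arg\min_{x\in\mathbb R^d}\{f(x)=\mathbb E[F(x,\zeta)]\}\tag{1}$$
can be located from values of $F$. A standard approach evaluates $F$ at points $x+\nu u$, where $u\sim N(0,\mathbf I_d)$ and $\nu>0$ is a smoothing parameter [NS17].

Jin, Xiao and Balasubramanian [JXB21] keep $\nu$ fixed, because very short finite differences are numerically unstable. They prove a central limit theorem for the Polyak–Ruppert average and estimate its covariance online. The limit is centered at the minimizer $x_\nu^*$ of $f_\nu(x)=\mathbb E f(x+\nu u)$. For $\mu$-strongly convex $f$ with $L$-Lipschitz gradient and $\kappa=L/\mu$, they control the bias by
$$\|x_\nu^*-x^*\|\le\tfrac12\kappa\nu(d+3)^{3/2}.\tag{2}$$
Their confidence sets shrink to $x_\nu^*$, so they must be enlarged to cover $x^*$. We determine by how much, and whether a different algorithm could do with less.

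### 1.1. Our Contributions

Throughout, put
$$r=\nu\sqrt d,\qquad \beta=\frac{\kappa-1}{2\sqrt\kappa}.$$

- For all $d$, $\kappa$ and $\nu$, the worst-case bias lies between $(1-1/d)\beta r$ and $\beta r$ (Theorem 2.1).
- Suppose every evaluation point is perturbed, and the number of samples satisfies $d\ll n\le e^{o(d)}$. Over all algorithms, the smallest valid confidence ball has radius $(1+o(1))\beta r$. It is attained by the averaged algorithm with central differences (Theorem 3.1).
- In the same setting, the shortest valid interval for a unit linear functional has half-length $(1+o(1))\beta r/\sqrt2$. A new cutting procedure attains it. Theorem 3.1 also gives both constants when $n=e^{\gamma d}$.
- If each sample may also be evaluated at an unperturbed point, as in [JXB21], the optimal radius is still $(1+o(1))\beta r$ for $d\ll n\ll d^2$. It then decays like $r(d^2/n)^{1/4}$ (Theorem 4.1). For intervals under this oracle we give bounds but not the exact constant.

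### 1.2. Motivating Application

A floor on $\nu$ can come from numerical precision, or from a device that realizes the requested input only up to random error [BS07]. Take $d=\kappa=100$ and $\nu=0.01$. Bound (2) asks the user to enlarge a confidence ball by about $523$. Theorem 2.1 shows that $0.495$ is enough and that less than $0.490$ is not. The later theorems explain when a change of algorithm can reduce this allowance.

### 1.3. Related Works on Bias and Lower Bounds in Zeroth-order Optimization

The order of (2) can be improved with known estimates. The gradient bound of [BCCS22] gives $\kappa r$, and the inequality $f\le f_\nu\le f+Lr^2/2$ of [NS17] gives $\sqrt\kappa\,r$. Our upper bound $\beta r$ is also elementary. The main content of this paper is the matching examples and the lower bounds over all algorithms. A different sharpness property of randomized smoothing, for Lipschitz objectives, appears in [DBW12].

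The bias can be removed when arbitrarily short differences are allowed. Chen, Lai, Li and Zhang [CLLZ24] develop inference with $\nu_n\to0$, and [MH25] constructs unbiased gradient estimators. Minimax rates with unrestricted queries are known for two-point feedback [DJWW15, Sha17] and one-point feedback [PT90, Sha13, ZWZ+26]. Adversarial evaluation errors are studied in [SV15, RL16, LDT+26]. We are not aware of earlier minimax constants under a floor on the perturbation scale.

We borrow several ideas. Our hard instances rest on the interpolation theorem of Wells [Wel73], known in optimization through [THG17] and used for lower bounds in [DT22]. Hiding a random direction by concentration of measure follows [SV15, RL16]. Bounding mutual information with a log-Sobolev inequality follows [ALPC19]. Localizing a minimizer by quadratic constraints is in the spirit of [BLS15]. The role of pairs of hypotheses for linear functionals is classical [Don94].

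Section 2 treats the bias, Section 3 the perturbed oracle, and Section 4 the effect of an unperturbed evaluation. The appendices contain the proofs.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$-th basis vector, and $t_\pm=\max(\pm t,0)$. We write $\chi_D$ for the norm of a standard Gaussian vector in $\mathbb R^D$, and $I(\lambda)=(\lambda^2-1)/2-\log\lambda$ for $\lambda\in(0,1]$. We also set
$$m=\frac{L+\mu}2,\qquad \ell=L-\mu,\qquad K=\frac{\mu L}{2\ell},$$
so that $m^2-\ell^2/4=\mu L$ and $K\beta^2=\ell/8$. Constants $c,C$ do not depend on $d$ or $n$.

## 2. Sharp Bias of the Stochastic Zeroth-order Gradient Algorithm

### 2.1. Preliminaries

Fix $0<\mu<L$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Equivalently, $f-\frac m2\|\cdot\|^2$ has an $(\ell/2)$-Lipschitz gradient.

**Assumption 2.1.** $f\in\mathcal F$ and $\|x^*\|\le R$.

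**Assumption 2.2.** $F(\cdot,\zeta)$ is continuously differentiable. For every $x$, $\mathbb EF(x,\zeta)=f(x)$, $\mathbb E\nabla F(x,\zeta)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\zeta)-\nabla f(x)\|^2\le\sigma^2$.

A *problem* is any $F$ satisfying both assumptions. Algorithms may be adaptive and randomized, and they know $\mu,L,\sigma,R$ and $\nu$. Limits are taken in the following regime.

**Assumption 2.3.** $d\to\infty$, while $\mu$, $L$, $\sigma/r>0$ and $R/r\ge2\beta$ stay fixed.

For fixed $\nu$, this says that the noise variance and the size of $x^*$ are of constant order per coordinate. The rescaling $F(x,\zeta)\mapsto r^{-2}F(rx,\zeta)$ lets us take $r=1$ in asymptotic proofs.

For triples $T=(z,g,v)$ and $T'=(z',g',v')$ in $\mathbb R^d\times\mathbb R^d\times\mathbb R$, define
$$Q(T,T')=\frac\ell8\|z-z'\|^2-\frac1{2\ell}\|g-g'-m(z-z')\|^2-\Big|v-v'-\tfrac12\langle g+g',z-z'\rangle\Big|.$$
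The next lemma is Wells' theorem applied to $f-\frac m2\|\cdot\|^2$.

**Lemma 2.1** ([Wel73]; see also [ALM18], and [THG17] for finite families). *Given any family of triples $(z,g,v)$, there is $f\in\mathcal F$ with $\nabla f(z)=g$ and $f(z)=v$ for all of them if and only if $Q\ge0$ on every pair.*

For a candidate minimizer and minimum value $P=(x,c)$, write $Q(T,P)=Q(T,(x,0,c))$. Expanding the square gives $Q(T,P)=\min\{A,B\}$, where
$$\begin{aligned}A(T,P)&=v-c-K\|z-x\|^2-\frac{\|g\|^2}{2\ell}+\frac\mu\ell\langle g,z-x\rangle,\\ B(T,P)&=c-v-K\|z-x\|^2-\frac{\|g\|^2}{2\ell}+\frac L\ell\langle g,z-x\rangle.\end{aligned}\tag{3}$$
In particular, $Q(T,\cdot)$ is concave.

### 2.2. Bounds on the Bias

**Theorem 2.1.** *For every $d\ge1$, $\kappa>1$ and $\nu>0$,*
$$\Big(1-\frac1d\Big)\beta r\le\sup_{f\in\mathcal F}\|x_\nu^*-x^*\|\le\beta r.$$

To reach $x_\nu^*$ we use the averaged algorithm
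$$x_i=\Pi\Big(x_{i-1}-\frac{G_i}{\mu i}\Big),\qquad \bar x_n=\frac1n\sum_{i=1}^nx_i.\tag{4}$$
Here $x_0=0$, $\Pi$ is the projection onto the ball of radius $R+\beta r$ about the origin, and
$$G_i=\frac{F(x_{i-1}+\nu u_i,\zeta_i)-F(x_{i-1}-\nu u_i,\zeta_i)}{2\nu}\,u_i.$$
The one-sided difference of [JXB21] has the same mean $\nabla f_\nu$, and hence the same target. As in [Sha17], we use the central difference because its second moment is smaller in high dimension.

**Proposition 2.1.** *On every problem,*
$$\mathbb E\|\bar x_n-x_\nu^*\|^2\le\frac{8(d+2)}{\mu^2n}\big(\sigma^2+L^2(2R+\beta r)^2+L^2r^2\big).$$

Thus $\|\bar x_n-x^*\|\le(\beta+o_P(1))r$ uniformly over problems when $n/d\to\infty$.

## 3. Optimal Confidence Sets from Perturbed Queries

In a call to the **perturbed oracle**, the algorithm names two centers $x,x'$. The oracle draws fresh independent $u\sim N(0,\mathbf I_d)$ and $\zeta$, and returns
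$$u,\qquad F(x+\nu u,\zeta),\qquad F(x'-\nu u,\zeta).$$

Fix $q\in(0,1/2)$ and a unit vector $a$, both known to the algorithm. Let $\mathrm{rad}_n$ be the infimum of all $\rho$ such that some algorithm with $n$ calls satisfies $\mathbb P(\|\hat x-x^*\|\le\rho)\ge1-q$ on every problem. Define $\mathrm{len}_n$ in the same way, with a scalar output $\hat\theta$ and the event $|\hat\theta-\langle a,x^*\rangle|\le\rho$.

**Theorem 3.1.** *Under Assumption 2.3, suppose $n/d\to\infty$ and $(\log n)/d\to\gamma\in[0,\infty)$. Let $\varrho\in(0,1]$ solve $I(\varrho)=\gamma$. Then*
$$\frac{\mathrm{rad}_n}r\to\varrho\beta,\qquad \frac{\mathrm{len}_n}r\to\frac{\varrho\beta}{\sqrt2}.$$
*The lower bounds hold even if the oracle returns the exact values and gradients of $f$ at its evaluation points.*

For every subexponential budget, $\varrho=1$, so the ball centered at $\bar x_n$ is optimal. An interval centered at $\langle a,\bar x_n\rangle$ needs half-length $(1-o(1))\beta r$, because the example in Theorem 2.1 can be rotated to have its bias along $a$. It is too long by exactly $\sqrt2$.

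### 3.1. Lower Bounds

Write points of $\mathbb R^d$ as $(t,y)\in\mathbb R^k\times\mathbb R^{d-k}$, and put
$$\Psi(t)=\sum_{j=1}^k\Big(\frac\mu2(t_j)_+^2+\frac L2(t_j)_-^2\Big).$$
The following lemma is our main construction. This section uses $\alpha=0$, and Section 4 uses $\alpha=2/3$.

**Lemma 3.1.** *Let $\alpha\in[0,1)$ and $h>0$. Suppose that $\Phi-\frac m2\|\cdot\|^2$ has an $(\alpha\ell/2)$-Lipschitz gradient on $\mathbb R^{d-k}$, and let $y_*$ minimize $\Phi$. For every*
$$s\in[0,\infty)^k\quad\text{with}\quad\|s\|\le\sqrt{1-\alpha}\,\beta h,$$
*there is $f\in\mathcal F$ that is minimized at $(s,y_*)$ and has the same values and gradients as $\Psi(t)+\Phi(y)$ on $\{\|y-y_*\|\ge h\}$.*

A change inside a tube can therefore move the minimizer anywhere in an orthant of a ball. This gives a non-asymptotic lower bound.

**Proposition 3.1.** *Let $2\le M\le k<d$, $0<h\le R/\beta$ and $p=\mathbb P(\nu\chi_{d-k}<h)$. For every algorithm with $n$ calls to the perturbed oracle, even one that receives exact gradients, there is a noiseless problem on which*
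$$\mathbb P\Big(\|\hat x-x^*\|<\beta h\sqrt{1-1/M}\Big)\le\frac{M-1}k+2np.$$
*For every such algorithm with a scalar output, there is a noiseless problem on which*
$$\mathbb P\Big(|\hat\theta-\langle a,x^*\rangle|<\beta h/\sqrt2\Big)\le\frac12+2np.$$

**Remark 3.1.** For fixed $d\ge3$ and fixed $\nu$, taking $k=2$ and $h$ a small multiple of $n^{-1/(d-2)}$ shows that $\mathrm{len}_n$ is at least of order $n^{-1/(d-2)}$. Uniformly valid root-$n$ intervals are thus impossible under this oracle once $d\ge5$.

### 3.2. An Optimal Confidence Interval

The optimal interval uses an extrapolated function value as well as the smoothed gradient. Define
$$T_z=\Big(z,\ \nabla f_\nu(z),\ f_\nu(z)-\frac\nu2\,\partial_\nu f_\nu(z)\Big).$$

**Lemma 3.2.** *(a) For $f\in\mathcal F$, $P^*=(x^*,f(x^*))$ and every $z$, we have $Q(T_z,P^*)\ge-K\beta^2r^2$.*

*(b) Let $P=(x,c)$ and $P'=(x',c')$ with $c\ge c'$, and put $z=(Lx'-\mu x)/\ell$. Then every triple $T=(z,g,v)$ satisfies*
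$$\min\{Q(T,P),Q(T,P')\}\le-\frac K2\|x-x'\|^2.$$

So if two candidate minimizers are more than $\sqrt2\beta r$ apart, a single triple $T_z$ excludes one of them. Algorithm 1 repeats this test. It is written for $r=1$, with the additive constant in $f$ fixed by $f_\nu(0)=0$.

> **Algorithm 1: Confidence Interval for $\langle a,x^*\rangle$**
>
> **Input:** a tolerance $\epsilon\in(0,1)$.
>
> **Initialize:** $\mathcal C=\mathcal C_0=\{(x,c):\|x\|\le R,\ |c|\le L(R^2+1)/2\}$.
>
> **Repeat:**
> 1. Let $P_\pm=(x_\pm,c_\pm)$ maximize $\pm\langle a,x\rangle-\epsilon(\|x\|^2+c^2)$ over $\mathcal C$.
> 2. If $\|x_+-x_-\|^2\le2(\beta^2+2\epsilon)$, output $\hat\theta=\langle a,x_++x_-\rangle/2$ and stop.
> 3. Order $P_\pm$ as in Lemma 3.2(b), take the resulting $z$, and form an estimate $\hat T$ of $T_z$ from fresh calls.
> 4. Replace $\mathcal C$ by $\{P\in\mathcal C:Q(\hat T,P)\ge-K(\beta^2+\epsilon)\}$.

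**Proof Sketch of Theorem 3.1.** With high probability, no evaluation point enters a fixed tube of radius $h$ slightly below $\varrho r$. Lemma 3.1 gives $k$ functions that agree outside this tube and whose minimizers form a regular simplex with edge $\sqrt2\beta h$. An interval must span an edge, while a ball must contain most of the vertices. The circumradius tends to $\beta h$ as $k$ grows, so the factor $\sqrt2$ is the limiting constant in Jung's theorem [Jun01]. For the upper bounds, rejection sampling reduces $\nu$ to nearly $\varrho\nu$. We then run (4) or Algorithm 1, which stops after a number of rounds independent of $d$.

## 4. The Effect of an Unperturbed Evaluation

The **anchored oracle** returns everything the perturbed oracle does, together with $F(x'',\zeta)$ at a third point $x''$ named by the algorithm along with the centers. It contains the two-point oracle of [JXB21]. Let $\mathrm{rad}_n^{\rm a}$ and $\mathrm{len}_n^{\rm a}$ be the corresponding minimax quantities.

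**Theorem 4.1.** *Let Assumption 2.3 hold.*

*(a) If $n/d\to\infty$ and $n/d^2\to0$, then $\mathrm{rad}_n^{\rm a}/r\to\beta$.*

*(b) In the same range,*
$$\frac{\kappa-1}{4(\kappa+1)}\,\beta-o(1)\le\frac{\mathrm{len}_n^{\rm a}}r\le\frac\beta{\sqrt2}+o(1).$$

*(c) There are $c,C>0$ such that, for large $d$ and $d^2\le n\le e^{cd}$,*
$$c\,(d^2/n)^{1/4}\le\mathrm{rad}_n^{\rm a}/r\le C\,(d^2/n)^{1/4}.$$

The rate in (c) is that of one-point feedback [PT90, Sha13]. Below the scale $r$, sharing $\zeta$ between evaluations no longer improves the order of the error.

**Remark 4.1.** Part (a) also holds if the algorithm instead chooses two points freely, subject only to their being at least $2r$ apart. At most one of them lies in the open ball of radius $r$ about the origin, and this is all that the lower bound uses. For the upper bound, run (4) with $(1+\epsilon)\nu$. All its pairs are admissible with probability tending to one.

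**Remark 4.2.** The objectives in [JXB21] are twice continuously differentiable, and this restriction changes none of our theorems. Convolve the hard objectives with a smooth kernel of radius $\eta$ that is radial in $y$. This preserves $\mathcal F$, moves minimizers by at most $\kappa\eta$, and enlarges the sets where the objectives differ by at most $\eta$. Now let $\eta\to0$.

## 5. Conclusion

At a fixed smoothing parameter, the worst-case bias in the central limit theorem of [JXB21] is $\nu\sqrt d\,(\kappa-1)/(2\sqrt\kappa)$ to leading order. In high dimension this is also the best radius for any algorithm with subexponentially many perturbed queries, while a single linear functional can be located $\sqrt2$ times more accurately. We leave open the exact constant in Theorem 4.1(b), and the corresponding constants when the Hessian has a prescribed Lipschitz constant.

## Appendix A. Proofs for Section 2

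**Proof of Theorem 2.1.** *Upper bound.* For $f\in\mathcal F$ and all $z$,
$$\|\nabla f(z)-m(z-x^*)\|\le\tfrac\ell2\|z-x^*\|.$$
Take $z=x_\nu^*+\nu u$, so that $\mathbb E\nabla f(z)=0$, and put $b=\|x_\nu^*-x^*\|$. Jensen's inequality gives $m^2b^2\le\frac{\ell^2}4(b^2+r^2)$, which is $b\le\beta r$.

*Lower bound.* We may assume $d\ge2$. Put $\bar r=\nu\,\mathbb E\chi_{d-1}$. Since $\mathbb E\chi_{d-1}\,\mathbb E\chi_d=d-1$ and $\mathbb E\chi_d\le\sqrt d$, we have $\bar r\ge(1-1/d)r$. Let $b=\beta\bar r$, and define $\theta\in(0,\pi)$ by
$$(\cos\theta,\sin\theta)=\frac{(-b,\bar r)}{\sqrt{b^2+\bar r^2}}.$$
On the half-plane of points $(t,y)=\rho(\cos\varphi,\sin\varphi)$ with $0\le\varphi\le\pi$, set
$$W(t,y)=\frac{\rho^2}2\times\begin{cases}1,&\varphi\le\theta/2,\\ \cos(2\varphi-\theta),&\theta/2\le\varphi\le(\theta+\pi)/2,\\ -1,&\varphi\ge(\theta+\pi)/2.\end{cases}$$
This function is $C^1$. On the three sectors it is a quadratic form whose Hessian is, respectively, the identity, a reflection, and minus the identity. Hence $\nabla W$ is $1$-Lipschitz. Since $\partial_yW(t,0)=0$, also $|\partial_yW|\le y$.

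Write $z=(z_1,z_\perp)$ and $w(z)=W(z_1,\|z_\perp\|)$. Then $w$ is $C^1$ and piecewise smooth. The eigenvalues of its Hessian are those of $\nabla^2W$ together with $\partial_yW/y$, so $\nabla w$ is $1$-Lipschitz. Therefore $f=\frac m2\|\cdot\|^2+\frac\ell2w$ lies in $\mathcal F$, and $x^*=0$.

On the three sectors, $\partial_tW$ equals $\rho\cos\varphi$, $\rho\cos(\varphi-\theta)$ and $\rho\cos(\pi-\varphi)$. On the first, $\varphi\le\theta-\varphi\le\pi$. On the third, $\pi-\varphi\le\varphi-\theta\le\pi$. Consequently, everywhere,
$$\partial_tW\ge\rho\cos(\varphi-\theta)=t\cos\theta+y\sin\theta.$$
Taking expectations at $-be_1+\nu u$ gives
$$\partial_1f_\nu(-be_1)\ge-mb+\tfrac\ell2(-b\cos\theta+\bar r\sin\theta)=-mb+\tfrac\ell2\sqrt{b^2+\bar r^2}=0.$$
By symmetry $x_\nu^*$ lies on the first axis, and by strong convexity its first coordinate is at most $-b$. ∎

**Proof of Proposition 2.1.** Fix $x$ and $\zeta$, and let $H(u)=[F(x+\nu u,\zeta)-F(x-\nu u,\zeta)]/(2\nu)$. Gaussian integration by parts gives
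$$\mathbb E[u_j^2H^2]=\mathbb EH^2+2\mathbb E[u_jH\partial_jH]\le\mathbb EH^2+\tfrac12\mathbb E[u_j^2H^2]+2\mathbb E(\partial_jH)^2.$$
Summing over $j$ yields $\mathbb E[\|u\|^2H^2]\le2d\,\mathbb EH^2+4\mathbb E\|\nabla H\|^2$. This holds first for compactly supported functions, and then by approximation.

Since $H$ is odd, the Gaussian Poincaré inequality gives $\mathbb EH^2\le\mathbb E\|\nabla H\|^2$. Averaging over $\zeta$ as well, we obtain
$$\mathbb E\|Hu\|^2\le(2d+4)\,\mathbb E\|\nabla F(x+\nu u,\zeta)\|^2\le(2d+4)\big(\sigma^2+L^2\|x-x^*\|^2+L^2r^2\big).\tag{5}$$
Also $\mathbb E[Hu]=\nabla f_\nu(x)$. By Theorem 2.1 the projection ball contains $x_\nu^*$, and on this ball $\|x-x^*\|\le2R+\beta r$. Now apply Lemma D.1. ∎

## Appendix B. Proofs for Section 3

**Proof of Lemma 3.1.** The function $f_0=\Psi+\Phi$ lies in $\mathcal F$, so any two of its triples have $Q\ge0$. Let $P=((s,y_*),\Phi(y_*))$. By Lemma 2.1 it suffices to show $Q(T,P)\ge0$ whenever $T$ is the triple of $f_0$ at a point $(t,y)$ with $\|y-y_*\|\ge h$.

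Both expressions in (3) split into one term for each $t_j$ and one term for $y$. Let $\lambda=\mu$ if $t_j\ge0$, and $\lambda=L$ otherwise. Coordinate $j$ has value $\lambda t_j^2/2$ and derivative $\lambda t_j$. In both $A$ and $B$, the coefficient of $t_j^2$ is $(\lambda-\mu)(L-\lambda)/(2\ell)=0$. What remains is
$$A_j=-Ks_j^2+\mu s_j(t_j)_+,\qquad B_j=-Ks_j^2+Ls_j(t_j)_-.$$
Both are at least $-Ks_j^2$, because $s_j\ge0$.

The smaller of the two $y$-terms is the value of $Q$ on the triples of $\Phi$ at $y$ and $y_*$. If $\alpha=0$, it equals $\frac\ell8\|y-y_*\|^2$. If $\alpha>0$, Lemma 2.1 for the constants $m\pm\alpha\ell/2$ shows that it is nonnegative when $\ell$ is replaced by $\alpha\ell$. Restoring $\ell$ adds at least $(1-\alpha)\frac\ell8\|y-y_*\|^2$. In both cases,
$$Q(T,P)\ge(1-\alpha)\frac\ell8h^2-K\|s\|^2=K\big((1-\alpha)\beta^2h^2-\|s\|^2\big)\ge0.\qquad∎$$

**Proof of Proposition 3.1.** Choose orthonormal coordinates with $a=(e_1-e_2)/\sqrt2$. Apply Lemma 3.1 with $\Phi=\frac m2\|\cdot\|^2$ and $\alpha=0$. This gives $f_1,\dots,f_k\in\mathcal F$ with minimizers $\beta he_j$, all agreeing with $f_0=\Psi+\Phi$ outside the tube $\{\|y\|<h\}$.

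Run the algorithm on $f_0$. Each center is chosen before its perturbation is drawn. By Lemma D.2(a) and a union bound, no evaluation point enters the tube, except with probability $2np$. On that event, the runs on $f_0,f_1,\dots,f_k$ with the same randomness have the same output.

The mean squared distance from any point to $M$ of the vertices $\beta he_j$ is at least $\beta^2h^2(1-1/M)$, its value at their centroid. So an open ball of radius $\beta h\sqrt{1-1/M}$ contains at most $M-1$ vertices. Averaging over $j\le k$ proves the first claim.

For $f_1$ and $f_2$ we have $\langle a,x^*\rangle=\pm\beta h/\sqrt2$. An open interval of half-length $\beta h/\sqrt2$ contains at most one of these values. Averaging over $j\le2$ proves the second claim. ∎

**Proof of Lemma 3.2.** (a) Let $Z=z+\nu u$. Lemma 2.1 gives $Q((Z,\nabla f(Z),f(Z)),P^*)\ge0$. Take expectations, and apply Jensen's inequality to the two subtracted terms in the definition of $Q$. We have
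$$\mathbb E\|Z-x^*\|^2=\|z-x^*\|^2+r^2,\qquad \mathbb E\nabla f(Z)=\nabla f_\nu(z),$$
$$\mathbb E\langle\nabla f(Z),Z-x^*\rangle=\langle\nabla f_\nu(z),z-x^*\rangle+\nu\,\partial_\nu f_\nu(z).$$
Hence $Q(T_z,P^*)+\ell r^2/8\ge0$, and $\ell/8=K\beta^2$.

(b) Put $\Delta=x'-x$, so that $z-x=L\Delta/\ell$ and $z-x'=\mu\Delta/\ell$. By (3),
$$A(T,P)+B(T,P')=c'-c-K\frac{L^2+\mu^2}{\ell^2}\|\Delta\|^2-\frac{\|g\|^2}\ell+\frac{2\mu L}{\ell^2}\langle g,\Delta\rangle.$$
The last two terms sum to at most $\mu^2L^2\|\Delta\|^2/\ell^3=2K\mu L\|\Delta\|^2/\ell^2$. The total is therefore at most $-K\|\Delta\|^2$, and one of the two summands is at most half of this. ∎

**Proof of Theorem 3.1.** Take $r=1$.

*Step 1: lower bounds.* Fix $h<\varrho$ and $M\ge2$, and then fix $k\ge2M$. By Lemma D.2(a), $p\le\exp(-d(I(h)-o(1)))$. Since $I(h)>\gamma$, we have $np\to0$. Proposition 3.1 gives
$$\liminf\mathrm{rad}_n\ge\beta h\sqrt{1-1/M},\qquad\liminf\mathrm{len}_n\ge\beta h/\sqrt2.$$
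Let $M\to\infty$ and $h\uparrow\varrho$.

*Step 2: the ball.* Theorem 2.1 and Proposition 2.1 give $\limsup\mathrm{rad}_n\le\beta$ whenever $n/d\to\infty$.

*Step 3: estimating $T_z$.* Let $\|z\|\le C$. We show that $N$ calls estimate $T_z$ to any fixed accuracy, with probability tending to one uniformly over problems, when $N/d\to\infty$.

By (5), an average of central differences estimates $\nabla f_\nu(z)$ with mean squared error $O(d/N)$.

Next, fix $\lambda\in[1,2]$. Call the oracle with centers $z+\nu\sqrt{\lambda^2-1}\,u'$ and $0$, where $u'$ is an independent standard Gaussian vector. The difference of the two values has mean $f_{\lambda\nu}(z)-f_\nu(0)$. Its second moment is bounded, because integration along a segment gives
$$\mathbb E_\zeta|F(z_1,\zeta)-F(z_2,\zeta)|^2\le\|z_1-z_2\|^2\big(\sigma^2+L^2\max_i\|z_i-x^*\|^2\big).\tag{6}$$
With the normalization $f_\nu(0)=0$, we can thus estimate $f_{\lambda\nu}(z)$ consistently.

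Finally, $\lambda\mapsto f_{\lambda\nu}(z)$ has an $L$-Lipschitz derivative. So $(f_{\lambda\nu}(z)-f_\nu(z))/(\lambda-1)$ is within $L(\lambda-1)/2$ of $\nu\,\partial_\nu f_\nu(z)$. A fixed $\lambda$ close enough to $1$ gives the required accuracy.

*Step 4: the interval.* Every point $z$ used by Algorithm 1 has $\|z\|\le2mR/\ell$. Call a round accurate if its gradient estimate is within $1$ of the truth and $|Q(\hat T,P^*)-Q(T_z,P^*)|\le K\epsilon$. Suppose all rounds are accurate. Since $0\le f_\nu(0)-f(x^*)\le L(R^2+1)/2$, we have $P^*\in\mathcal C_0$. By Lemma 3.2(a), $P^*$ is never removed. Each $Q(\hat T,\cdot)$ is concave and $C$-Lipschitz on $\mathcal C_0$, so $\mathcal C$ stays compact and convex.

In a round that does not stop, Lemma 3.2(b) shows that one of $P_\pm$ has $Q(\hat T,\cdot)<-K(\beta^2+2\epsilon)$. This point is at distance at least $K\epsilon/C$ from the new set. By strong concavity, the corresponding maximum in line 1 falls by at least $\epsilon(K\epsilon/C)^2$. Both maxima are nonincreasing and bounded by $C$ in absolute value. The algorithm therefore stops within $C\epsilon^{-3}$ rounds.

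Divide the $n$ calls equally among this many rounds, and output $0$ if they run out or $\mathcal C$ becomes empty. By Step 3, all rounds are accurate with probability tending to one. At the stop, comparing $P^*$ with the two maximizers gives
$$\langle a,x_-\rangle-C\epsilon\le\langle a,x^*\rangle\le\langle a,x_+\rangle+C\epsilon.$$
Hence $|\hat\theta-\langle a,x^*\rangle|\le\sqrt{(\beta^2+2\epsilon)/2}+C\epsilon$. As $\epsilon$ is arbitrary, $\limsup\mathrm{len}_n\le\beta/\sqrt2$ whenever $n/d\to\infty$. This settles the case $\gamma=0$.

*Step 5: exponential budgets.* Let $\gamma>0$. Fix $\lambda\in(\varrho,1)$ and $\gamma'\in(I(\lambda),\gamma)$. The density of $N(0,\lambda^2\mathbf I_d)$ relative to $N(0,\mathbf I_d)$ is
$$\Lambda(u)=\lambda^{-d}\exp\big(-(\lambda^{-2}-1)\|u\|^2/2\big).$$
Repeat a call until it is accepted, accepting with probability $\min\{1,e^{-\gamma'd}\Lambda(u)\}$.

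Under $N(0,\lambda^2\mathbf I_d)$, the variable $\log\Lambda$ has mean $dI(\lambda)$. By chi-square concentration it exceeds $\gamma'd$ with probability at most $e^{-cd}$. So the acceptance probability is $(1-o(1))e^{-\gamma'd}$, and an accepted $u$ is within $O(e^{-cd})$ of $N(0,\lambda^2\mathbf I_d)$ in total variation. Acceptance does not depend on $\zeta$.

Obtaining $d^2$ accepted calls takes $o(n)$ calls in expectation. Up to an error $o(1)$ in total variation, we can thus simulate $d^2$ calls with parameter $\lambda\nu$. Steps 2 and 4 then give the upper bounds $\lambda\beta$ and $\lambda\beta/\sqrt2$. Let $\lambda\downarrow\varrho$. ∎

## Appendix C. Proofs for Section 4

Take $r=1$. For a unit vector $e\in\mathbb R^D$ and $\tau\in(0,1)$, let $\mathcal S_e=\{y:|\langle y,e\rangle|\le\tau\|y\|\}$.

**Lemma C.1.** *Let $0<b<\beta$, and let $\tau\in(0,1)$ satisfy $Lb\tau/2\le K(\beta^2-b^2)$. For every $D\ge2$ and $h>0$, there are functions $\Phi_e=\frac m2\|\cdot\|^2+w_e\in\mathcal F$ on $\mathbb R^D$, indexed by unit vectors $e$, such that:*

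1. *$\Phi_e$ is minimized at $hbe$;*
2. *$w_e(y)=0$ whenever $y\in\mathcal S_e$ and $\|y\|\ge h$;*
3. *for $\|y\|\le h$, the map $e\mapsto w_e(y)$ is $C^1$ on the sphere, with gradient of norm at most $\ell h^2$.*

*Proof.* By rescaling, assume $h=1$. For $y\in\mathcal S_e$ with $\|y\|\ge1$, let $T=(y,my,\frac m2\|y\|^2)$. Then
$$\begin{aligned}Q(T,(be,0))&=K\beta^2\|y\|^2-Kb^2-\tfrac\ell4b\langle y,e\rangle-\tfrac m2b|\langle y,e\rangle|\\&\ge\|y\|^2\big(K\beta^2-Kb^2-Lb\tau/2\big)\ge0.\end{aligned}$$
For $e=e_1$, Lemma 2.1 gives a function in $\mathcal F$ that interpolates these triples and is minimized at $be_1$. Average it over the orthogonal maps fixing $e_1$, and define the other $\Phi_e$ by rotation. This gives properties 1 and 2.

The gradient of $w_e$ is $(\ell/2)$-Lipschitz and vanishes at unit vectors orthogonal to $e$. Its norm is therefore at most $\ell$ on the unit ball. Moving $e$ along a great circle at unit speed has the same effect as rotating $y$ at speed at most $\|y\|$. This gives property 3. ∎

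Fix $0<h_0<h_1<1$ and let $h\le h_0$. Choose a smooth radial function $\omega$ with $\|\nabla\omega\|\le\sigma$, equal to a constant $s_0>0$ on $\{\|y\|\le h_0\}$ and to zero on $\{\|y\|\ge h_1\}$. The constant $s_0$ does not depend on $D$. The hard instances are
$$F_e(y,\zeta)=\Phi_e(y)+\zeta\,\omega(y),\qquad\zeta\sim N(0,1).$$

Define a *censored oracle* as follows. At a perturbed point $y$ it answers $\frac m2\|y\|^2$. At the unperturbed point $y$ it answers
$$\tfrac m2\|y\|^2+w_e(y)\mathbf 1\{\|y\|\le h\}+\zeta\,\omega(y).$$
Call a run against this oracle *good* if every perturbed point has norm at least $h_1$, and all evaluation points and the output vector (if any) lie in $\mathcal S_e$. On a good run, every answer equals the true value of $F_e$. The true run with the same randomness is then identical.

**Lemma C.2.** *If $e$ is uniform on the sphere and $D\tau^2/2>\log(6n+2)$, then*
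$$\mathbb P(\text{the run is not good})\le2n\,\mathbb P(\nu\chi_D<h_1)+\frac{n\ell^2h^4/(2(D-1)s_0^2)+\log2}{D\tau^2/2-\log(6n+2)}.\tag{7}$$

*Proof.* By Lemma D.2(a), the first term bounds the probability that some perturbed point has norm below $h_1$.

Let the transcript include the algorithm's random seed. Its likelihood depends on $e$ only through rounds whose unperturbed point $y_i$ has $\|y_i\|\le h$. Such a round reveals $w_e(y_i)+s_0\zeta_i$. Let $\pi$ be the posterior density of $e$ relative to the uniform law. At the true $e$, its spherical gradient satisfies
$$\nabla\log\pi(e)=s_0^{-1}\sum_{i:\|y_i\|\le h}\zeta_i\nabla_ew_e(y_i).$$
Given $e$, the summands are martingale differences. Hence $\mathbb E\|\nabla\log\pi(e)\|^2\le n\ell^2h^4/s_0^2$. By Lemma D.2(c), the mutual information between $e$ and the transcript is at most $n\ell^2h^4/(2(D-1)s_0^2)$.

The transcript determines at most $3n+1$ relevant vectors. If $e$ were independent of it, one of them would leave $\mathcal S_e$ with probability at most $(6n+2)e^{-D\tau^2/2}$, by Lemma D.2(b). Apply Lemma D.2(d) to the joint law and the product of its marginals to obtain the second term. ∎

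**Proof of Theorem 4.1.** The upper bounds in (a) and (b) follow from Theorem 3.1. For the lower bounds, note that every point of $\mathcal S_e$ is at distance at least
$$h'=hb\sqrt{1-\tau^2}$$
from $hbe$.

*(a)* Take $D=d$ and $h=h_0$. When $n=o(d^2)$, the right side of (7) tends to zero. So for some $e$, the error on $F_e$ is at least $h'$ with probability tending to one. Let $\tau\downarrow0$, then $b\uparrow\beta$ and $h_0\uparrow1$.

*(b)* Write points as $(t,y)\in\mathbb R^2\times\mathbb R^{d-2}$, with $a=(e_1-e_2)/\sqrt2$. Apply Lemma C.1 with $D=d-2$ and $h=h_0$, using $m\mp\ell/3$ in place of $\mu,L$. For these constants, $\beta$ is replaced by
$$\beta'=\frac{\ell/3}{\sqrt{m^2-\ell^2/9}},\qquad\text{and}\qquad\frac23\cdot\frac{\kappa-1}{\kappa+1}\le\beta'\le\min\{\beta,1\}.$$

Apply Lemma 3.1 to $\Phi_e$ with $k=2$, $\alpha=2/3$ and tube radius $h'$. This gives $f_{1,e},f_{2,e}\in\mathcal F$ with minimizers $(\beta h'e_j/\sqrt3,\ hbe)$, whose norms are at most $2\beta\le R$. Both functions equal $\Psi(t)+\Phi_e(y)$ whenever $y\in\mathcal S_e$.

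Add the noise $\zeta\,\omega(y)$ to both functions, and add the known term $\Psi(t)$ to the censored answers. Lemma C.2, applied to the $y$-components, shows that for some $e$ the run is good with probability tending to one. On a good run, the two problems produce the same output. Their values of $\langle a,x^*\rangle$ are $\pm\beta h'/\sqrt6$, and $q<1/2$. Thus $\liminf\mathrm{len}_n^{\rm a}\ge\beta h'/\sqrt6$. Let $h'\uparrow\beta'$, and use $2/(3\sqrt6)>1/4$.

*(c), lower bound.* Take $D=d$, $h_0=1/2$, $h_1=3/4$, $b=\beta/2$ and $h=c(d^2/n)^{1/4}$. For small $c$, large $d$ and $d^2\le n\le e^{cd}$, the right side of (7) is at most $1/4$. For some $e$, the error is then at least $h'$ with probability at least $3/4$.

*(c), upper bound.* Put $h=(d^2/n)^{1/4}\le1$. At an iterate $x$, draw $u'\sim N(0,\mathbf I_d)$ and let $z=x+h\nu u'$. Use
$$G=\big(F(z,\zeta)-F(z+\nu u,\zeta)\big)V,\qquad V=\frac{u'}{h\nu}-\frac u\nu.$$
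This needs only the two evaluations available in [JXB21].

The jointly Gaussian vectors $V$ and $h\nu u'+\nu u$ are uncorrelated, hence independent. So the second evaluation contributes nothing to the mean, and Gaussian integration by parts gives $\mathbb EG=\nabla f_{h\nu}(x)$.

Since $\nu^2=1/d$, we have $\|V\|\le(d/h)(\nu\|u'\|+\nu\|u\|)$. The variables $\nu\|u\|$ and $\nu\|u'\|$ have bounded moments of every fixed order. By (6), $\mathbb E\|G\|^2\le Cd^2/h^2$ on the projection ball.

Run (4) with this estimator. Lemma D.1 gives $\mathbb E\|\bar x_n-x_{h\nu}^*\|^2\le Cd^2/(h^2n)=Ch^2$, and Theorem 2.1 gives $\|x_{h\nu}^*-x^*\|\le\beta h$. Markov's inequality completes the proof. ∎

## Appendix D. Technical Lemmas

Both lemmas below are standard.

**Lemma D.1.** *Let $\tilde f$ be differentiable and $\mu$-strongly convex, with minimizer $\tilde x$ in the projection ball of (4). Suppose that, given the past, $G_i$ has mean $\nabla\tilde f(x_{i-1})$ and second moment at most $\Gamma^2$. Then $\mathbb E\|\bar x_n-\tilde x\|^2\le4\Gamma^2/(\mu^2n)$.*

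*Proof.* Put $\delta_i=\mathbb E\|x_i-\tilde x\|^2$. Strong convexity and nonexpansiveness of $\Pi$ give $\delta_i\le(1-2/i)\delta_{i-1}+\Gamma^2/(\mu^2i^2)$. By induction, $\delta_i\le\Gamma^2/(\mu^2i)$ for $i\ge1$. Now use Minkowski's inequality and $\sum_{i\le n}i^{-1/2}\le2\sqrt n$. ∎

**Lemma D.2.** *Let $u\sim N(0,\mathbf I_D)$. In (b) and (c), let $D\ge2$ and give the unit sphere of $\mathbb R^D$ its uniform probability measure.*

*(a) (Anderson's inequality [And55] and the Chernoff bound.) For every $y$, $\mathbb P(\|y+\nu u\|<h)\le\mathbb P(\nu\chi_D<h)$. For $\lambda\in(0,1]$, $\mathbb P(\chi_D\le\lambda\sqrt D)\le e^{-DI(\lambda)}$.*

*(b) (Spherical caps [Bal97].) For a fixed unit vector $v$ and uniform $e$, $\mathbb P(|\langle v,e\rangle|>\tau)\le2e^{-D\tau^2/2}$.*

*(c) (Log-Sobolev inequality [MW82].) Every positive $C^1$ probability density $\pi$ on the sphere satisfies*
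$$\int\pi\log\pi\le\frac1{2(D-1)}\int\pi\,\|\nabla\log\pi\|^2.$$

*(d) (Fano's inequality.) For probability measures $\mathbb P,\mathbb P'$ and an event $E$,*
$$\mathbb P(E)\log\frac1{\mathbb P'(E)}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2.$$

## References

[ALM18] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.

[ALPC19] E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[And55] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

[Bal97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[BCCS22] A. Berahas, L. Cao, K. Choromanski and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.*, 2022.

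[BLS15] S. Bubeck, Y. T. Lee and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

[BS07] H.-G. Beyer and B. Sendhoff. Robust optimization: a comprehensive survey. *Comput. Methods Appl. Mech. Engrg.*, 2007.

[CLLZ24] X. Chen, Z. Lai, H. Li and Y. Zhang. Online statistical inference for stochastic optimization via Kiefer–Wolfowitz methods. *J. Amer. Statist. Assoc.*, 2024.

[DBW12] J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

[DJWW15] J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inform. Theory*, 2015.

[Don94] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[DT22] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.

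[Jun01] H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*, 1901.

[JXB21] Y. Jin, T. Xiao and K. Balasubramanian. Statistical inference for Polyak–Ruppert averaged zeroth-order stochastic gradient algorithm. arXiv:2102.05198, 2021.

[LDT+26] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

[MH25] S. Ma and H. Huang. On the optimal construction of unbiased gradient estimators for zeroth-order optimization. arXiv:2510.19953, 2025.

[MW82] C. Mueller and F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.*, 1982.

[NS17] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

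[PT90] B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.

[RL16] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

[Sha13] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[Sha17] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res.*, 2017.

[SV15] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

[THG17] A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[Wel73] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

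[ZWZ+26] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.
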